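# Nearly Tight Bounds on the Objective-Function-Free Complexity of the Kitahara–Tsuchiya Predictor-Corrector Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far the objective-function-free iteration bound of Kitahara and Tsuchiya can be improved. Consider a linear program whose dual has $m$ variables and $n$ inequalities. Started near the central path, their two-layer algorithm (for a bounded dual region) and their three-layer algorithm (without boundedness) are shown to terminate in $O(\sqrt{mn}\log(n\rho))$ iterations. Here $\rho$ measures the spread of the positive slacks of vertices and extreme rays, and is at most twice the product of their two condition numbers. Thus $\sqrt{mn}$ replaces the factor $n^{3.5}$.

We then show that little further improvement is possible. For $m\ge3$, $n\ge2m$ and sufficiently large $L\ge\log_2 n$, we construct polytopes with condition numbers $2^{O(L)}$. On them, every method that moves along line segments in a fixed two-sided neighborhood of the central path needs $\Omega(\sqrt{mn}\,L)$ steps if $L\le\sqrt{n/m}$, and $\Omega(\sqrt{mn}\,L/\log L)$ steps if $L\le2^{m/C}$ for a suitable constant $C$.

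**Keywords:** Linear programming, Interior point method, Layered least squares, Iteration complexity, Lower bound.

**AMS Mathematical Subject Classification:** 90C05, 90C51

## 1 Introduction

This paper concerns the number of interior-point iterations needed to optimize an arbitrary linear function over a given polyhedron. We work with the linear program (LP)

$$\min\ c^Tx\quad\text{subject to}\quad Ax=b,\ x\ge0, \tag{1}$$

and its dual

$$\max\ b^Ty\quad\text{subject to}\quad A^Ty+s=c,\ s\ge0, \tag{2}$$

where $A\in\mathbb R^{m\times n}$. An iteration bound is *objective-function-free* if it does not depend on the objective $b$ of (2).

Bounds depending only on $A$ go back to Tardos [15] and, for interior-point methods, to Vavasis and Ye [17]. Looking for a simpler algorithm, Kitahara and Tsuchiya [9] added a finite termination direction to the Mizuno–Todd–Ye (MTY) predictor-corrector algorithm [11]. Building on [12], they obtained the bound

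$$O\big(n^{3.5}\log(\bar\chi_A+n)+n^2\log\zeta_{(A,c)}\big) \tag{3}$$

when the feasible region of (2) is bounded. With an additional three-layer direction, they obtained the same bound without boundedness. The condition numbers are recalled in Section 2.2.

Better bounds have since been proved for more elaborate algorithms. Dadush, Huiberts, Natura and Végh [5] reduced the factor $n^{3.5}$ of Vavasis and Ye to $n^{2.5}\log n$. Allamigeon et al. [2, Theorem 1.4] bounded the iterations of their subspace layered least squares method by straight line complexity. Let $\rho$ be the slack ratio of Section 2.2, a quantity of the type used in [4, 8]. Each dual coordinate of the central path is approximated within a factor $O(n\rho)$ by a function with three linear pieces, so their theorem yields $O(n^{1.5}\log(n\rho))$ iterations. This is the best earlier bound in terms of $\rho$ that we know of. Dadush, Ma, Natura and Végh [6] showed that the trust region method of [10] is optimal, up to a constant factor, in the 2-norm neighborhood. Our question is how large the optimal number of iterations can be.

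We prove two results.

- The algorithms of [9], unchanged, terminate in $O(\sqrt{mn}\log(n\rho))$ iterations, the two-layer one on bounded dual regions. In particular, (3) can be replaced by $O(\sqrt{mn}\log(n\bar\chi_A\zeta_{(A,c)}))$.
- Consider methods that move along segments in a fixed two-sided neighborhood, and instances with condition numbers $2^{O(L)}$, where $m\ge3$, $n\ge2m$ and $L\ge\log_2n$ is large. The new bound is optimal up to a constant factor if $L\le\sqrt{n/m}$. It is optimal up to a factor $O(\log L)$ if $L\le2^{m/C}$.

Earlier lower bounds include $\Omega(n^{1/3})$ for long-step methods [16] and $n^{1/2-\epsilon}$ for a variant of the MTY algorithm [13]. Allamigeon, Benchimol, Gaubert and Joswig [1] proved an exponential lower bound, valid even in wide neighborhoods, on extremely ill-conditioned instances. Our lower bounds capture the joint dependence on $m$, $n$ and the conditioning.

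We borrow several ideas. Counting segments in a neighborhood comes from [1], steering the path by repeated inequalities from [7, 13], and folding a polygon by reflections from Ben-Tal and Nemirovski [3]. Lemma 3.2 is a version of the max central path estimate of [2], and lifting estimates such as Lemma 4.2 are standard in layered analyses [2, 5, 17]. Bounding a path integral through the variation of a barrier and the Cauchy–Schwarz inequality is in the spirit of [14, 18]. The upper bound rests on two facts: the path bends appreciably only near $2m$ values of the duality gap, and all of these places draw on one common budget of size $O(n\log(n\rho))$.

Section 2 describes the algorithms and states the theorems. Section 3 estimates the dual variables near the path. Section 4 proves the upper bound and Section 5 the lower bounds. Section 6 concludes, and the Appendix estimates the condition numbers of our examples.

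## 2 Linear programming and the Kitahara–Tsuchiya algorithms

Products, quotients and functions of vectors are taken componentwise. We write $e$ for the vector of ones and $\|\cdot\|$ for the Euclidean norm. For an index set $I$, $h_I$ is the corresponding subvector of $h$, and $h^I$ is $h$ with the entries outside $I$ set to zero.

### 2.1 Assumptions and neighborhoods of the central path

Let $\mathcal S=\{c-A^Ty: y\in\mathbb R^m\}\cap\mathbb R^n_+$. As in [9], we assume the following throughout.

**A.1** $\operatorname{rank}A=m$.

**A.2** Both (1) and (2) have strictly feasible solutions.

**A.3** $c\notin\operatorname{Im}A^T$.

The next assumption is used only where stated.

**A.4** $\mathcal S$ is bounded.

For a strictly feasible $w=(x,y,s)$, put $\mu=\mu(w)=x^Ts/n$. The central point $(x(\mu),y(\mu),s(\mu))$ is the strictly feasible point with $x(\mu)s(\mu)=\mu e$. We use two neighborhoods, both consisting of strictly feasible points:

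$$\mathcal N(\beta)=\{w:\|xs/\mu-e\|\le\beta\},\qquad \mathcal M(\Gamma)=\{w: x_is_i\le\Gamma x_js_j\text{ for all }i,j\}.$$

We always take $\beta\in(0,1/4]$, so $\mathcal N(2\beta)\subset\mathcal M(3)$. Since $\ker A\perp\operatorname{Im}A^T$, the function $\mu$ is affine along feasible segments.

The following estimate is standard.

**Proposition 2.1** *If $w\in\mathcal N(\beta)$, then $\|s(\mu)/s-e\|\le1/3$ and $\|x(\mu)/x-e\|\le1/3$.*

**Proof.** Put $h=s(\mu)/s$. The identity $(x-x(\mu))^T(s-s(\mu))=0$ can be written as

$$\sum_i(h_i-1)^2/h_i=(xs/\mu-e)^T(e-h).$$

For $D=\|h-e\|$ this gives $D^2/(1+D)\le\beta D$, so $D\le\beta/(1-\beta)\le1/3$. The primal case is symmetric. ∎

### 2.2 Condition numbers

The number $\bar\chi_A$ is the maximum of $\|A_G^{-1}A\|$ over all bases $G$. Let $\delta_{(A,c)}$ be the least nonzero value of $\min_y\|c_I-A_I^Ty\|$ over index sets $I$, and put $\zeta_{(A,c)}=\|c\|/\delta_{(A,c)}\ge1$.

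We define the *slack ratio* $\rho=\rho(A,c)$ as the least number with the following two properties.

- Any two positive coordinates of vertices of $\mathcal S$, possibly of different vertices, have ratio at most $\rho$.
- Any two positive coordinates of one extreme ray of $\mathcal S$ have ratio at most $\rho$.

Let $\rho^*$ be the infimum of $\rho(AD,Dc)$ over positive diagonal matrices $D$.

**Proposition 2.2** $\rho\le(1+\bar\chi_A)\zeta_{(A,c)}$.

**Proof.** A vertex has the form $s=c-(A_G^{-1}A)^Tc_G$, so $\|s\|\le(1+\bar\chi_A)\|c\|$. If $s_i>0$, the system $A_I^Ty=c_I$ with $I=G\cup\{i\}$ is inconsistent and has residual at most $s_i$. Hence $s_i\ge\delta_{(A,c)}$.

The zeros of an extreme ray $g$ include $m-1$ indices of independent columns. Any $j$ with $g_j>0$ completes them to a basis $G$, and $g/g_j$ is a row of $A_G^{-1}A$. Hence $g_i/g_j\le\bar\chi_A$. ∎

### 2.3 Search directions and the algorithms

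At $w\in\mathcal N(\beta)$ put $\xi=\sqrt{xs/\mu}$, so that $\sqrt3/2\le\xi_i\le9/8$. We represent a feasible direction by its scaled form

$$p=\xi\,\Delta x/x,\qquad z=\xi\,\Delta s/s.$$

As $\Delta x$ ranges over $\ker A$ and $\Delta s$ over $\operatorname{Im}A^T$, the vectors $p$ and $z$ range over orthogonally complementary subspaces $W$ and $U$. We denote the orthogonal projections onto them by $P_W$ and $P_U$.

The *affine scaling (AS) direction* is $p^a=-P_W\xi$, $z^a=-P_U\xi$. The *AS-bipartition* consists of

$$B(w)=\{i:|\xi_i+z^a_i|\le|\xi_i+p^a_i|\}$$

and its complement $N(w)$. The *AS-partition* is obtained by sorting the indices by increasing $s_i/x_i$ and cutting the list into maximal runs lying in $B(w)$ or in $N(w)$.

The *layered direction* $(p,z)$ of an ordered partition $(J_1,J_2,J_3)$, with empty sets allowed, is defined as follows. The vector $z\in U$ minimizes $\|(\xi+z)_{J_l}\|$ lexicographically in the order $l=1,2,3$. The vector $p\in W$ minimizes $\|(\xi+p)_{J_l}\|$ in the order $l=3,2,1$. The *finite termination (FT) direction* is the layered direction of $(B(w),N(w),\emptyset)$.

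**Algorithm KT2** (the modified MTY-PC algorithm of [9]). Given $w\in\mathcal N(\beta)$, repeat the following steps.

1. Compute the AS and FT directions. If the unit FT step gives an optimal primal-dual solution, stop.
2. Along each direction, take the longest step $\alpha\le1$ for which the traversed segment stays in the closure of $\mathcal N(2\beta)$.
3. Move to the endpoint with the smallest $\mu$. If $\mu=0$, stop.
4. Take the MTY corrector step.

**Algorithm KT3** (the modified MTY-PC-U algorithm of [9]) has one more candidate in step 2. If the AS-partition has exactly three layers, lying in $B(w),N(w),B(w)$ in this order, it also tries their layered direction.

The corrector step is the feasible direction with $s\Delta x+x\Delta s=\mu e-xs$, taken with unit length. It preserves $\mu$ and maps $\mathcal N(2\beta)$ into $\mathcal N(\beta)$ [11]. In particular $\|\Delta x\Delta s\|\le\beta\mu$. Along this step the products equal $(1-\alpha)xs+\alpha\mu e+\alpha^2\Delta x\Delta s$, so the whole corrector segment lies in $\mathcal N(2\beta)$.

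Given any bipartition $(B,N)$, define the *drift* $a$ and the *residual* $r$ of a direction by

$$a=(p_B,\ z_N),\qquad r=((\xi+z)_B,\ (\xi+p)_N).$$

**Proposition 2.3** *The AS direction satisfies $a^a=-r^a$ and $p^az^a=r^a(\xi-r^a)$. Moreover,*

$$\|r^a\|\le\|\xi^B+z\|+\|\xi^N+p\|\qquad\text{for all }z\in U,\ p\in W. \tag{4}$$

**Proof.** The identities follow from $p^a+z^a=-\xi$. Also $\|r^a\|=\|\xi^B+z^a\|=\|P_W\xi^B-P_U\xi^N\|$. The norms of $P_W\xi^B$ and $P_U\xi^N$ are the distances from $\xi^B$ to $U$ and from $\xi^N$ to $W$. ∎

### 2.4 Main results

**Theorem 2.1** *Assume A.1–A.3. From any initial point in $\mathcal N(\beta)$, Algorithm KT3 finds an optimal solution in*

$$O\big(\beta^{-1/2}\sqrt{mn}\,\log(n\rho/\beta)\big)$$

*iterations. If A.4 also holds, the same is true of Algorithm KT2, with $\rho^*$ in place of $\rho$.*

For example, fix $\beta$ and take a polytope whose vertex slacks are all 0 or 1, such as an assignment polytope. Then KT2 needs $O(\sqrt{mn}\log n)$ iterations for every objective.

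Theorem 2.1 of [9] writes the optimally rescaled number $\bar\chi_A^*$ in (3). In the underlying Lemmas 4.3 and 4.4 of [9], both condition numbers refer to the same column scaling, and that is the form we compare with. For KT2, any common scaling may be used in either bound.

Fix $\Gamma\ge1$. We say that an LP *requires $T$ segments* if there are $0<\mu_-<\mu_+$ such that every polygonal path in $\mathcal M(\Gamma)$ that starts with $\mu\ge\mu_+$ and ends with $\mu\le\mu_-$ has at least $T$ segments. The directions of the segments are unrestricted.

**Theorem 2.2** *For every $\Gamma\ge3$ there is a constant $C$ with the following property. Let $m\ge3$, $n\ge2m$ and $L\ge\max\{C,\log_2n\}$ be integers, and suppose that either*

*(a) $L\le\sqrt{n/m}$ and $T=\sqrt{mn}\,L/C$, or*

*(b) $L\le2^{m/C}$ and $T=\sqrt{mn}\,L/(C\log_2L)$.*

*Then there is an LP with $A\in\mathbb Q^{m\times n}$ that satisfies A.1–A.4, has $\max\{\rho,\bar\chi_A,\zeta_{(A,c)}\}\le2^{CL}$, and requires $T$ segments. On this LP, KT2 and KT3 take at least $T/2$ iterations from every point of $\mathcal N(\beta)$ with sufficiently large $\mu$.*

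Some upper restriction on $L$ is unavoidable, because $O(\binom nm n^{1.5}\log n)$ iterations always suffice [2, Theorem 1.6].

## 3 Breakpoints and the size of the dual variables

In this section we show that every dual variable follows a simple profile, and that the profiles have few corners in total.

Multiplying $c$ by a positive constant only rescales the iterates. We may therefore assume that the largest coordinate of any vertex of $\mathcal S$ is 1. We also normalize each extreme ray to have largest coordinate 1. The vertices and normalized rays are called *generators*. Their positive coordinates lie in $[1/\rho,1]$. Every point of $\mathcal S$ has a representation

$$\sum_g\lambda_g\,g,\qquad \lambda\ge0,\qquad\sum_{g\text{ a vertex}}\lambda_g=1. \tag{5}$$

Fix an optimal solution $x^*$ of (1) and an optimal vertex $s^*$ of $\mathcal S$. Define

$$\tau_i=\min\{g^Tx^*: g\text{ a generator},\ g_i>0\},\qquad \sigma_i=\min\{g^Tx^*: g\text{ a ray},\ g_i>0\},$$

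with $\min\emptyset=\infty$. By A.2, $\tau_i$ is finite. A ray lies in $\operatorname{Im}A^T$, so $g^Tx^*=g^Tx>0$ for any strictly feasible $x$. Thus $0\le\tau_i\le\sigma_i$ and $\sigma_i>0$. The definitions also give

$$x_i^*\le\rho\tau_i,\qquad s_i^*=0\ \text{ whenever }\tau_i>0. \tag{6}$$

The positive finite values among the $\tau_i$ and $\sigma_i$ are called *breakpoints*.

**Lemma 3.1** *There are at most $2m$ breakpoints.*

**Proof.** Suppose $\tau_{i_1}<\dots<\tau_{i_k}$, with minimizers $g^1,\dots,g^k$. Then $g^l_{i_l}>0$, and $g^j_{i_l}=0$ for $j<l$. These vectors are therefore linearly independent. They lie in the span of $c$ and $\operatorname{Im}A^T$, so $k\le m+1$. By A.3 we have $s^*\ne0$, so one of the values $\tau_i$ is zero. The same argument in $\operatorname{Im}A^T$ shows that the $\sigma_i$ take at most $m$ finite values. ∎

For $\mu>0$ put

$$J_1=\{i:\mu\le\tau_i\},\qquad J_2=\{i:\tau_i<\mu\le\sigma_i\},\qquad J_3=\{i:\sigma_i<\mu\}.$$

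In Sections 3 and 4 we write $B=J_1\cup J_3$ and $N=J_2$. The *profile* $f_i(\mu)$ equals $\mu/\tau_i$ on $J_1$, equals $1$ on $J_2$, and equals $\mu/\sigma_i$ on $J_3$. It is continuous in $\mu$. Put $\kappa=3n\rho/\beta$.

**Lemma 3.2** *If $w\in\mathcal N(\beta)$, then $f(\mu)/\kappa\le s\le\kappa f(\mu)$.*

**Proof.** Orthogonality gives $s^Tx^*+x^Ts^*=n\mu$. Represent $s$ as in (5). Since $\sum_g\lambda_g\,g^Tx^*\le n\mu$, we have $\tau_is_i\le n\mu$ and $s_i\le1+n\mu/\sigma_i$. This proves the upper bound.

For a vertex $g$ we have $x^Tg=g^Tx^*+x^Ts^*\le g^Tx^*+n\mu$. For a ray we have $x^Tg=g^Tx^*$. Hence $x_i\le\rho(\tau_i+n\mu)$ and $x_i\le\rho\sigma_i$. The lower bound follows from $s_i\ge3\mu/(4x_i)$. ∎

Put $\psi(\mu)=\log(s(\mu)/f(\mu))$, and let a dot denote differentiation with respect to $\log\mu$. The next lemma gives the common budget mentioned in the introduction.

**Lemma 3.3** $\displaystyle\int_0^\infty\|\dot\psi\|^2\,\frac{d\mu}{\mu}\le6n\log\kappa$.

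**Proof.** On the central path and away from breakpoints, $\dot s/s=e^B+\dot\psi$ and $\dot x/x=e^N-\dot\psi$. The inner product of these vectors is $\dot x^T\dot s/\mu=0$. Therefore

$$\|\dot\psi\|^2=\sum_{i\in N}\dot\psi_i-\sum_{i\in B}\dot\psi_i.$$

Each index moves between $B$ and $N$ at most twice, and $|\psi_i|\le\log\kappa$ by Lemma 3.2. So each index contributes at most $6\log\kappa$ to the integral of the right side over any compact interval. ∎

## 4 Convergence analysis of the algorithms

In this section we prove Theorem 2.1. Let $K=\kappa^{C_0}$, where $C_0$ is a sufficiently large absolute constant. We call $\mu$ *regular* if $[\mu/K,K\mu]$ contains no breakpoint.

### 4.1 Steps near a breakpoint

We first show that a short AS step must be accompanied by movement of $\psi$.

**Lemma 4.1** *Let $w\in\mathcal N(\beta)$ have AS step length $\alpha_a$. Put $\alpha=\min\{\alpha_a,1/2\}$ and $\nu=(1-\alpha)\mu$. If $(\nu,\mu)$ contains no breakpoint, then*

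$$\int_\nu^\mu\big(1+\|\dot\psi(t)\|\big)\frac{dt}{t}\ge\frac{\sqrt\beta}{9}.$$

**Proof.** Let $\ell$ be the integral of $\|\dot\psi\|$ alone. It suffices to show that $\alpha+\ell\ge\sqrt\beta/9$, so we may assume $\alpha<1/2$ and $\ell\le1$.

Let $(B,N)$ be the bipartition on $(\nu,\mu)$, and put $D=\psi(\nu)-\psi(\mu)$. Then $\|D\|\le\ell$ and

$$s(\nu)/s(\mu)=(e-\alpha e^B)\exp(D),\qquad x(\nu)/x(\mu)=(e-\alpha e^N)\exp(-D).$$

For $\Delta s=(s(\nu)-s(\mu))/\alpha$ it follows that

$$\|\Delta s/s(\mu)+e^B\|=\|(e-\alpha e^B)(\exp(D)-e)\|/\alpha\le2\ell/\alpha.$$

With $h=s(\mu)/s$, we have $\Delta s/s+e^B=h(\Delta s/s(\mu)+e^B)+(e-h)e^B$. By Proposition 2.1, the scaled form $z$ of $\Delta s$ satisfies

$$\|\xi^B+z\|\le\frac98\Big(\frac{8\ell}{3\alpha}+\frac13\Big)=\frac{3\ell}{\alpha}+\frac38.$$

The primal chord gives the same bound for $\|\xi^N+p\|$. Proposition 2.3 now yields

$$\|p^az^a\|\le\|r^a\|(\|r^a\|+9/8)\le(6\ell/\alpha+2)^2.$$

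After the AS step, the products divided by the new value of $\mu$ are $\xi^2+\alpha^2p^az^a/(1-\alpha)$. Since $\alpha=\alpha_a<1/2$, this vector is at distance exactly $2\beta$ from $e$. Hence $2\alpha^2\|p^az^a\|\ge\beta$. Thus $6\ell+2\alpha\ge\sqrt{\beta/2}$, which proves the lemma. ∎

### 4.2 Steps far from all breakpoints

Throughout this subsection, $w\in\mathcal N(\beta)$ and $\mu=\mu(w)$ is regular. Let $\hat\mu$ be the largest breakpoint below $\mu$, or zero if there is none. Put $\eta=\hat\mu/\mu<1/K$.

We write $X\lesssim Y$ if $X\le\kappa^{C'}Y$ for an absolute constant $C'$ that does not depend on $C_0$. By Lemma 3.2,

$$s_i\le\kappa/K\ \ (i\in J_1),\qquad 1/\kappa\le s_i\le\kappa\ \ (i\in J_2),\qquad 1/s_i\le\kappa\eta\ \ (i\in J_3). \tag{7}$$

If $\eta=0$, then $J_3$ is empty.

The next lemma obtains from $\rho$ the estimates that are usually obtained from $\bar\chi_A$.

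**Lemma 4.2** *Let $(I,J,\varepsilon)$ be either $(J_1,J_2\cup J_3,1/K)$, called the first cut, or $(J_1\cup J_2,J_3,\eta)$, called the second cut.*

*(a) For each $z\in U$ there is $z'\in U$ with $z'_I=z_I$ and $\|z'_J\|\lesssim\varepsilon\|z_I\|$.*

*(b) For each $p\in W$ there is $p'\in W$ with $p'_J=p_J$ and $\|p'_I\|\lesssim\varepsilon\|p_J\|$.*

**Proof.** (a) Let $z'$ be the component of $z$ orthogonal to $U_0=\{h\in U:h_I=0\}$. We may assume $z'\ne0$ and, by homogeneity, $\|z'\|=1/2$. Then $\Delta s=sz'/\xi$ satisfies $|\Delta s|\le s$. So $s$ and $s+\Delta s$ both lie in $\mathcal S$ and are at most $2s$.

Represent these two points as in (5). In each representation, the generators whose support meets $I$ have total coefficient at most $2\rho\|s_I\|_1$. We modify both representations.

- For the first cut, delete the rays that meet $I$, and replace the vertices that meet $I$ by $s^*$. By (6), the result is a point of $\mathcal S$ vanishing on $I$. Each coordinate changes by at most $2\rho\|s_I\|_1\lesssim1/K$.
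- For the second cut, keep only the rays that do not meet $I$. The result lies in $\operatorname{Im}A^T$ and vanishes on $I$. Each coordinate changes by at most $1+2\rho\|s_I\|_1\lesssim1$.

In either case, the difference of the two modified points has a scaled form $h\in U_0$, and (7) gives $\|z'_J-h_J\|\lesssim\varepsilon$. Since $z'_J\perp h_J$, we get $\|z'_J\|\lesssim\varepsilon$. For large $C_0$ this norm is at most $1/4$. Then $\|z_I\|=\|z'_I\|\ge1/4$, and (a) follows.

(b) Let $p'$ be the component of $p$ orthogonal to $\{h\in W:h_J=0\}$. Viewed in $\mathbb R^I$, this subspace is the orthogonal complement of $\{z_I:z\in U\}$. So $p'_I=z_I$ for some $z\in U$. With $z'$ from (a),

$$0=(p')^Tz'=\|p'_I\|^2+p_J^Tz'_J.$$

Hence $\|p'_I\|^2\lesssim\varepsilon\|p_J\|\|p'_I\|$. ∎

**Lemma 4.3** *The layered direction $(p,z)$ of $(J_1,J_2,J_3)$ satisfies $(\xi+z)_{J_1}=0$ and*

$$\|(\xi+z)_{J_3}\|+\|(\xi+p)_{J_2}\|+\|p_{J_3}\|\lesssim\eta,\qquad \|z_{J_2}\|+\|p_{J_1}\|\lesssim1/K.$$

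*If $J_1=\emptyset$, then also $\|z_{J_2}\|\lesssim\eta$.*

**Proof.** Let $p^*\in W$ and $z^*\in U$ be the scaled forms of $x^*-x$ and $s^*-s$. Thus $\xi+p^*=x^*s/(\xi\mu)$ and $\xi+z^*=\xi s^*/s$. Since $s^Tx^*+x^Ts^*=n\mu$, we have $\|p^*\|,\|z^*\|\lesssim1$. By (6) and (7),

$$(\xi+z^*)_{J_1}=0,\qquad\|(\xi+p^*)_{J_2}\|\lesssim\eta,\qquad\|(\xi+z^*)_{J_3}\|\lesssim\eta. \tag{8}$$

*The dual direction.* The first relation in (8) shows that $(\xi+z)_{J_1}=0$. By Lemma 4.2(a) for the first cut, there is $z'\in U$ with $z'_{J_1}=-\xi_{J_1}$ and $\|z'_{J_2}\|\lesssim1/K$. If $J_1=\emptyset$, take $z'=0$. Then

$$z_{J_2}=z'_{J_2}-\Pi(\xi+z')_{J_2},$$

where $\Pi$ is the orthogonal projection onto $\{h_{J_2}:h\in U,\ h_{J_1}=0\}$.

By Lemma 4.2(a) for the second cut, each element of this subspace extends to an $h\in U$ with $h_{J_1}=0$ and $\|h_{J_3}\|\lesssim\eta\|h_{J_2}\|$. Since $h\perp p^*$,

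$$|\xi_{J_2}^Th_{J_2}|=|(\xi+p^*)_{J_2}^Th_{J_2}+(p^*_{J_3})^Th_{J_3}|\lesssim\eta\|h_{J_2}\|.$$

Hence $\|\Pi\xi_{J_2}\|\lesssim\eta$, which proves both bounds on $z_{J_2}$.

Next apply Lemma 4.2(a), for the second cut, to $z-z^*$, and call the resulting vector $h$. Then $z^*+h$ agrees with $z$ on $J_1\cup J_2$, and $\|h_{J_3}\|\lesssim\eta$. The minimality of $z$ and (8) give $\|(\xi+z)_{J_3}\|\lesssim\eta$.

*The primal direction.* The vector $-p_{J_3}$ is the projection of $\xi_{J_3}$ onto $\{h_{J_3}:h\in W\}$. Put $I=J_1\cup J_2$. By Lemma 4.2(b), each element of this subspace extends to an $h\in W$ with $\|h_I\|\lesssim\eta\|h_{J_3}\|$. Since $h\perp z^*$,

$$|\xi_{J_3}^Th_{J_3}|=|(\xi+z^*)_{J_3}^Th_{J_3}+(z^*_I)^Th_I|\lesssim\eta\|h_{J_3}\|.$$

Hence $\|p_{J_3}\|\lesssim\eta$.

Now apply Lemma 4.2(b), for the second cut, to $p-p^*$, and again call the result $h$. Then $p^*+h$ agrees with $p$ on $J_3$, and $\|h_{J_2}\|\lesssim\eta$. Minimality and (8) give $\|(\xi+p)_{J_2}\|\lesssim\eta$.

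Finally, $\xi_{J_1}=-z^*_{J_1}$ is orthogonal to every vector of $W$ supported on $J_1$. In the last stage, minimizing $\|(\xi+p)_{J_1}\|$ is therefore the same as minimizing $\|p_{J_1}\|$. Lemma 4.2(b) for the first cut gives $\|p_{J_1}\|\lesssim1/K$. ∎

We can now show that one iteration crosses the rest of a regular interval.

**Lemma 4.4** *Consider an iteration of KT3, or of KT2 under A.4, starting at $w$. Either the algorithm stops, or $\hat\mu>0$ and the new value of $\mu$ is less than $K\hat\mu$.*

**Proof.** By Lemma 4.3 and (4), $\|r^a\|\lesssim1/K$. For large $C_0$ this is less than $1/4$. Since $(\xi+p^a)+(\xi+z^a)=\xi$, the AS-bipartition is then $(B,N)$.

We claim that the algorithm tries a direction with

$$\|a\|\lesssim1/K,\qquad\|r\|\lesssim\eta. \tag{9}$$

If $J_1=\emptyset$, the AS direction satisfies (9), by Lemma 4.3 and Proposition 2.3. The same holds if $J_2=\emptyset$, where we take $p=0$ in (4). Suppose that both sets are nonempty. By Lemma 4.3, the layered direction of $(J_1,J_2,J_3)$ satisfies (9). If $J_3=\emptyset$, as is always the case under A.4, this is the FT direction. Otherwise, (7) and the identity $s_i/x_i=s_i^2/(\xi_i^2\mu)$ show that the AS-partition is $(J_1,J_2,J_3)$. So KT3 tries this direction, and the claim is proved.

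After a step $\alpha<1$ along this direction, the products equal

$$(1-\alpha)\mu\,(\xi+\alpha a)\Big(\xi+\frac{\alpha}{1-\alpha}r\Big).$$

Suppose $1-\alpha\ge\sqrt K\eta$. By (9), both vector factors differ from $\xi$ by a vector of norm $\lesssim K^{-1/2}$. For large $C_0$ they are positive, and their product is within $\beta/4$ of $\xi^2$. The point then lies in $\mathcal N(2\beta)$, because $(\beta+\beta/4)/(1-\beta/4)\le2\beta$. Its normalized gap is at most $2(1-\alpha)\mu$.

If $\eta=0$, the unit step is therefore allowed and is optimal. If $\eta>0$, the step $\alpha=1-\sqrt K\eta$ is allowed and gives a normalized gap of at most $2\sqrt K\hat\mu<K\hat\mu<\mu$. Since the gap is affine in $\alpha$, a longer step only reduces it further. ∎

### 4.3 Proof of Theorem 2.1

The breakpoints cut $(0,\infty)$ into at most $2m+1$ intervals. By Lemma 4.4, each interval contains at most one regular value of $\mu$ at which an iteration starts.

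To every other nonterminal iteration, assign the interval $(\nu,\mu)$ of Lemma 4.1. These intervals are disjoint, because each iteration does at least as well as the AS step. At most $2m$ of them contain a breakpoint. All of them lie in the union $\Omega$ of the intervals $[t/(2K),Kt]$ over the breakpoints $t$. With respect to $d\mu/\mu$, this set has measure

$$|\Omega|\le2m\log(2K^2)=O(m\log\kappa).$$

By Lemmas 4.1 and 3.3 and the Cauchy–Schwarz inequality, the number of intervals without a breakpoint is at most

$$\frac9{\sqrt\beta}\int_\Omega(1+\|\dot\psi\|)\frac{d\mu}\mu\le\frac9{\sqrt\beta}\Big(|\Omega|+\sqrt{6n|\Omega|\log\kappa}\Big)=O\big(\beta^{-1/2}\sqrt{mn}\log\kappa\big).$$

This proves the bound in terms of $\rho$.

The substitution $(A,c,x,s)\mapsto(AD,Dc,D^{-1}x,Ds)$ leaves $\xi$, $U$ and $W$ unchanged. It therefore does not change the number of iterations of KT2, and we may replace $\rho$ by $\rho^*$. ∎

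## 5 Lower bounds on the number of segments

In this section we prove Theorem 2.2. We build low-dimensional LPs, called *blocks*, in which a repeated inequality presses the path against a parabola. We then make the path traverse many blocks, one after another.

### 5.1 Common structure of the blocks

Let $u$ and $v$ be two coordinates of $y$. A block is the problem of minimizing $v$ subject to $M$ inequalities $s_i(y)\ge0$, $i\in Q$, and $k$ copies of $u\ge0$. Its feasible region will be bounded and will have a strictly feasible point. This implies A.1–A.4. In particular, boundedness gives a positive vector in $\ker A$, so (1) is strictly feasible.

Let $2t$ be the sum of the primal variables of the $k$ copies. Primal feasibility says that

$$v-2tu-\sum_{i\in Q}x_is_i(y)\quad\text{is constant as a function of }y. \tag{10}$$

At a point of $\mathcal M(\Gamma)$ we have

$$k\mu/\Gamma\le2tu\le\Gamma k\mu,\qquad x_is_i\le2\Gamma tu/k\quad(i\in Q). \tag{11}$$

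By (10) and (11), every feasible point, with coordinates $u',v'$, satisfies

$$v-2tu\le v'-2tu'+2\Gamma Mtu/k. \tag{12}$$

Since $u$ is bounded, (11) also shows that, uniformly on $\mathcal M(\Gamma)$,

$$t\to\infty\ \text{ as }\mu\to\infty,\qquad tu\to0\ \text{ as }\mu\to0. \tag{13}$$

### 5.2 A planar block

Let $q\ge1$ and $L\ge20$ be integers. Define $t_0,\dots,t_{qL}$ by $t_{lq+j}=2^l(q+j)$ for $0\le j<q$. Put $H=t_{qL}=2^Lt_0$. Then

$$1+\frac1{2q}\le\frac{t_{j+1}}{t_j}\le1+\frac1q. \tag{14}$$

The planar block has variables $u,v$ and the $M=qL+2$ inequalities

$$s_j=v-2t_ju+t_j^2\ge0\quad(0\le j\le qL),\qquad v\le H^2.$$

It has $k=\lceil2400\,\Gamma(q^2+qL)\rceil$ copies of $u\ge0$. The region is bounded and has a strictly feasible point. It contains $(\lambda,\lambda^2)$ for $0\le\lambda\le H$.

**Lemma 5.1** *The planar block requires $qL/10$ segments.*

**Proof.** Since $k\ge2\Gamma M$, (12) gives

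$$v\le3tu+\lambda^2-2t\lambda\qquad(0\le\lambda\le H). \tag{15}$$

Suppose $t\ge4t_0$. Taking $\lambda=2t_0$ and using $v\ge-t_0^2$, we obtain $3tu\ge11t_0^2$. By (13), it follows that $t<4t_0$ for all sufficiently small $\mu$. Hence a path from sufficiently large to sufficiently small $\mu$ has a subpath on which $t$ goes from $H/8$ to $4t_0$ and stays between these values. We work on this subpath.

We first locate $u$. Put $\lambda=t$ in (15) and use $s_j\ge0$. With $\omega=t_j/t$, this gives

$$(2\omega-3)u\le(\omega^2-1)t.$$

By (14), we can choose one $j$ with $\omega\in[2,4]$ and another with $\omega\in[1/4,1/2]$. These choices yield

$$t/4\le u\le5t. \tag{16}$$

In particular, there is an index $j$ with $t_j\le u<t_{j+1}$.

Next we show that the primal variables concentrate on the pair $\{j,j+1\}$. We have $s_i=v-u^2+(u-t_i)^2$ and $s_j,s_{j+1}>0$. For $l\ge1$, whenever the indices exist, (14) gives

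$$s_{j+1+l}\ge(t_{j+1+l}-t_{j+1})^2\ge\Big(\frac{ul}{2q}\Big)^2,\qquad s_{j-l}\ge(t_j-t_{j-l})^2\ge\Big(\frac{ul}{2(2q+l)}\Big)^2.$$

Summing over $i\in\{0,\dots,qL\}\setminus\{j,j+1\}$, we get

$$\sum_i\frac{u^2}{s_i}\le\sum_{l=1}^{qL}\Big(\frac{36q^2}{l^2}+8\Big)\le72q^2+8qL.$$

By (11) and (16), $x_i\le8\Gamma u^2/(ks_i)$. So the $x_i$ with these indices sum to at most $1/4$. On the other hand, the coefficient of $v$ in (10) shows that $\sum_{i=0}^{qL}x_i>1$. Hence $x_j+x_{j+1}>3/4$.

Now consider a segment of the subpath. The pair belonging to either endpoint has total primal weight more than $3/8$ at the midpoint. It must therefore meet the pair belonging to the midpoint. So the indices $j$ of the two endpoints differ by at most 2, and $u$ changes by a factor of at most $(1+1/q)^3$.

By (16), $u$ starts at no less than $H/32$ and ends at no more than $20t_0$. The number of segments is thus at least $(q/3)\log(2^L/640)\ge qL/10$. ∎

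### 5.3 A folded block

The planar block uses more than $qL$ inequalities, which is too many when $L$ is large. We now describe the parabola with logarithmically many inequalities, by a hyperbolic version of the folding in [3].

Let $q$ and $L$ be powers of two with $16\le q\le L$. Let $a_1,\dots,a_d$ be the sequence

$$2^{L/2},\ 2^{L/4},\ \dots,\ 2^2,\ 2,\ 1+\tfrac12,\ 1+\tfrac14,\ \dots,\ 1+\tfrac1{q^2}.$$

Thus $d=\log_2L+2\log_2q\le3\log_2L$ and $a_{i+1}^2\ge a_i$.

The variables are $v,u_1,\dots,u_d$, and $u=u_d$. Put $u_0=1$ and $v_0=v$, and define the affine functions

$$v_i=a_iu_{i-1}+v_{i-1}/a_i-u_i\qquad(1\le i\le d). \tag{17}$$

The folded block has the $M=2d+1$ inequalities

$$u_i\le a_iu_{i-1},\qquad u_i\le v_{i-1}/a_i\qquad(1\le i\le d),\qquad v\le4^L, \tag{18}$$

and $k=\lceil\Gamma Mq^2\rceil$ copies of $u\ge0$.

**Lemma 5.2** *The feasible region is bounded and has a strictly feasible point. Every feasible point satisfies $v\ge u^2$. For each $\lambda\in[1,2^L]$ there is a feasible point with $v=\lambda^2$ and $u\ge(1-q^{-2})\lambda$.*

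**Proof.** The two slacks at level $i$ have sum $v_i-u_i$ and product $u_{i-1}v_{i-1}-u_iv_i$. Hence $u^2\le u_dv_d\le v$. The inequalities $u_d\ge0$ and $u_i\le a_iu_{i-1}$ bound all the $u_i$. To get a strictly feasible point, take $v=1$ and successively set each $u_i$ to half of its smaller upper bound.

For the last assertion, take $v=\lambda^2$ and successively set each $u_i$ equal to its smaller upper bound. Then $v_i$ is the larger bound, so $u_iv_i=\lambda^2$. The ratios $R_i=v_i/u_i$ satisfy

$$R_i=\max\{R_{i-1}/a_i^2,\ a_i^2/R_{i-1}\}.$$

Since $R_0\in[1,a_1^4]$ and $a_i^2\le a_{i+1}^4$, induction gives $R_i\in[1,a_i^2]$. Therefore $u\ge\lambda/a_d\ge(1-q^{-2})\lambda$. ∎

**Lemma 5.3** *The folded block requires $qL/16$ segments.*

**Proof.** By (12) and Lemma 5.2,

$$u^2-2tu\le\lambda^2-2(1-q^{-2})t\lambda+2tu/q^2\qquad(1\le\lambda\le2^L). \tag{19}$$

If $t\ge1$, the choice $\lambda=1$ gives $3tu\ge1/2$. By (13), a path from sufficiently large to sufficiently small $\mu$ therefore has a subpath on which $t$ goes from $2^L$ to 1 and stays between these values.

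On this subpath, the choice $\lambda=t$ in (19) gives $(u-t)^2\le2t(t+u)/q^2$. Hence

$$|u-t|\le3t/q. \tag{20}$$

Take a segment of the subpath, oriented so that its increment $\Delta t$ is nonnegative. Let bars denote values at its midpoint. Both endpoints are positive, so $|\Delta x_i|\le2\bar x_i$ and $|\Delta s_i|\le2\bar s_i$. Orthogonality, (11) and (20) now give

$$2\,\Delta t\,\Delta u=-\sum_{i\in Q}\Delta x_i\Delta s_i\le4\sum_{i\in Q}\bar x_i\bar s_i\le\frac{8\bar t\bar u}{q^2}\le\frac{16\bar t^{\,2}}{q^2}.$$

By (20) at both endpoints, $\Delta u\ge\Delta t-6\bar t/q$. Therefore $\Delta t\le8\bar t/q$.

Since $q\ge16$, the smaller endpoint value of $t$ is at least $3\bar t/4$. So $\log t$ changes by at most $11/q$ along the segment. The number of segments is at least $qL(\log2)/11\ge qL/16$. ∎

### 5.4 Proof of Theorem 2.2

**The product.** Suppose a block requires $T_0\ge2$ segments, with thresholds $\lambda_-<\lambda_+$. Take $P\ge1$ copies of it on disjoint variables, using at most $m-1$ variables and at most $n/2$ inequalities in total. Multiply the objective of copy $l$ by

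$$\theta_l=\Big(\frac{\lambda_-}{2\Gamma^2\lambda_+}\Big)^{l}.$$

On the remaining $m'\ge1$ variables, put the simplex $\{y\ge0,\ e^Ty\le1\}$ with objective $\theta_0e^Ty$, where $\theta_0>0$ is chosen below. Repeat one of its nonnegativity constraints until there are exactly $n$ inequalities in all. This is possible because $m'+1\le m\le n/2$. The resulting LP satisfies A.1–A.4.

Restrict a point of $\mathcal M(\Gamma)$ to copy $l$ and divide its primal part by $\theta_l$. We obtain a point in the neighborhood $\mathcal M(\Gamma)$ of the block, with normalized gap between $\mu/(\Gamma\theta_l)$ and $\Gamma\mu/\theta_l$. So a path needs $T_0$ segments between its first visits to the levels $\mu=\Gamma\theta_l\lambda_+$ and $\mu=\theta_l\lambda_-/\Gamma$.

By the choice of $\theta_l$, these $P$ subpaths are disjoint. Each has at least $T_0-1$ interior vertices. Hence the product requires $PT_0/2$ segments, with $\mu_+=\Gamma\theta_1\lambda_+$ and $\mu_-=\theta_P\lambda_-/\Gamma$.

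**Case (a).** Use planar blocks with

$$q=\Big\lfloor\frac{\sqrt{n/m}}{5000\,\Gamma}\Big\rfloor,\qquad P=\Big\lfloor\frac{m-1}2\Big\rfloor\ge\frac m4.$$

Since $\sqrt{n/m}\ge L\ge C$, we have $q\ge1$ for large $C$. Each block has at most $2500\,\Gamma(q^2+qL)\le n/m$ inequalities, so the blocks fit. By Lemma 5.1, the product requires $PqL/20=\Omega(\sqrt{mn}\,L)$ segments.

**Case (b).** By case (a), we may assume $L>\sqrt{n/m}$. Let $L'$ be the least power of two that is at least $L$. Let $q$ be the least power of two that is at least $\max\{16,\sqrt{n/m}\}$. Then $q\le L'$ and $q^2\le256\,n/m$.

For a constant $C_1$ depending only on $\Gamma$, the folded block with parameters $q,L'$ has at most $C_1\log_2L$ variables and at most $C_1(n/m)\log_2L$ inequalities. Take $P=\lfloor m/(2C_1\log_2L)\rfloor$. The blocks fit, and $P\ge1$ when $C\ge2C_1$. By Lemma 5.3, the product requires $PqL'/32=\Omega(\sqrt{mn}\,L/\log L)$ segments.

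The condition numbers are covered by the next lemma, which is proved in the Appendix.

**Lemma 5.4** *In both cases, $\max\{\rho,\bar\chi_A,\zeta_{(A,c)}\}\le2^{O(L)}$.*

**The algorithms KT2 and KT3.** It remains to exclude an early success of the FT test in step 1. Choose $\theta_0<\mu_-/(8\sqrt n)$, and let $w\in\mathcal N(\beta)$ have $\mu\ge\mu_-$. All the least squares problems separate over the factors of the product, so we may look at the simplex alone.

Let $z=\xi\Delta s/s$ be a scaled dual direction of the simplex. Its slacks are at most 1, so $\|\Delta y\|\le2\|z\|$. Hence

$$|\xi^Tz|=\theta_0|e^T\Delta y|/\mu\le\|z\|/4.$$

Thus $\|z^a\|\le1/4$ on the simplex, and all its indices belong to $N(w)$. On this factor the FT direction therefore equals the AS direction. Since $\xi+z^a>0$, its unit step ends in the interior of the simplex and is not optimal.

So an algorithm started with $\mu\ge\mu_+$ must reach $\mu\le\mu_-$ by predictor and corrector segments. These lie in $\mathcal N(2\beta)\subset\mathcal M(\Gamma)$ as long as $\mu>0$, and there are at most two per iteration. ∎

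## 6 Conclusion

For fixed $\beta$, the Kitahara–Tsuchiya algorithms need $O(\sqrt{mn}\log(n\rho))$ iterations for every objective, with two layers on bounded dual regions and three layers in general. Among methods that follow segments in a fixed two-sided neighborhood, this is optimal up to a constant factor in the range of Theorem 2.2(a). In the range of Theorem 2.2(b), it is optimal up to a factor $\log L$.

We have not determined whether the factor $\log L$ can be removed when $n=O(m)$. Our lower bounds also use both sides of the neighborhood, and they make no claim about the one-sided wide neighborhood.

## A The proof of Lemma 5.4

Suppose that, for each factor of the product, every nonzero minor of its matrix $[A^T\ c]$ has absolute value in $[1/\Delta,\Delta]$. By Cramer's rule, the entries of $A_G^{-1}A$ are at most $\Delta^2$ in absolute value. So $\bar\chi_A\le n\Delta^2$. Also $\|c\|\le\sqrt n\Delta$.

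An inconsistent system $A_I^Ty=c_I$ contains an inconsistent subsystem within one factor, consisting of $l$ independent rows and one row dependent on them. Choose $l$ columns on which the independent rows are nonsingular. The corresponding cofactors form a vector $h$ that annihilates the rows of the subsystem. We have $\|h\|\le\sqrt n\Delta$, and $h^Tc$ is a nonzero minor up to sign. The residual is therefore at least

$$|h^Tc|/\|h\|\ge1/(\sqrt n\Delta^2).$$

Hence $\zeta_{(A,c)}\le n\Delta^3$. By Proposition 2.2 and $n\le2^L$, it suffices to show that we can take $\Delta=2^{O(L)}$.

The minors of the simplex are $0$ and $\pm1$. The matrix of the planar block has three columns, and its entries are integers of absolute value at most $2H^2$. Since $H=2^Lq$ and $q\le n\le2^L$, the claim holds for this block.

For the folded block, treat $v_1,\dots,v_d$ as additional variables and (17) as additional rows. These rows form a unit triangular matrix in the new columns, and $[A^T\ c]$ is its Schur complement. So each minor of $[A^T\ c]$ is, up to sign, a minor of the enlarged matrix.

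A nonzero minor uses at most one copy of $u\ge0$. Level $i$ contributes three rows, each with at most four nonzero entries taken from $\pm1$, $\pm a_i$ and $\pm1/a_i$. Let $\omega_i$ be the product of the numerator and the denominator of $a_i$. Multiplying these three rows by $\omega_i$ makes them integral. Hence a nonzero minor has absolute value between

$$\prod_i\omega_i^{-3}\qquad\text{and}\qquad2\cdot4^{L'}\prod_i(4\omega_i)^3.$$

Finally, $d=O(\log L)$ and $\sum_i\log_2\omega_i\le L'+O(\log^2q)=O(L)$, because $q\le L'<2L$. ∎

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig: Log-barrier interior point methods are not strongly polynomial. *SIAM Journal on Applied Algebra and Geometry*, Vol. 2 (2018), pp. 140–178.

[2] X. Allamigeon, D. Dadush, G. Loho, B. Natura and L. A. Végh: Interior point methods are not worse than simplex. *SIAM Journal on Computing* (2025). arXiv:2206.08810.

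[3] A. Ben-Tal and A. Nemirovski: On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, Vol. 26 (2001), pp. 193–205.

[4] S. Chubanov: A polynomial algorithm for linear optimization which is strongly polynomial under certain conditions on optimal solutions. Preprint (2015).

[5] D. Dadush, S. Huiberts, B. Natura and L. A. Végh: A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix. *Mathematical Programming*, Vol. 204 (2024), pp. 135–206.

[6] D. Dadush, H. Ma, B. Natura and L. A. Végh: Trust region interior point methods: optimal $\ell_2$- and faster wide-neighborhood path following. *Proceedings of STOC* (2026).

[7] A. Deza, E. Nematollahi and T. Terlaky: How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. *Mathematical Programming*, Vol. 113 (2008), pp. 1–14.

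[8] T. Kitahara and S. Mizuno: A bound for the number of different basic solutions generated by the simplex method. *Mathematical Programming*, Vol. 137 (2013), pp. 579–586.

[9] T. Kitahara and T. Tsuchiya: A simple variant of the Mizuno–Todd–Ye predictor-corrector algorithm and its objective-function-free complexity. *SIAM Journal on Optimization*, Vol. 23 (2013), pp. 1890–1903. We follow the conventions and numbering of the April 2011 preprint.

[10] G. Lan, R. D. C. Monteiro and T. Tsuchiya: A polynomial predictor-corrector trust-region algorithm for linear programming. *SIAM Journal on Optimization*, Vol. 19 (2009), pp. 1918–1946.

[11] S. Mizuno, M. J. Todd and Y. Ye: On adaptive-step primal-dual interior-point algorithms for linear programming. *Mathematics of Operations Research*, Vol. 18 (1993), pp. 964–981.

[12] R. D. C. Monteiro and T. Tsuchiya: A new iteration-complexity bound for the MTY predictor-corrector algorithm. *SIAM Journal on Optimization*, Vol. 15 (2004), pp. 319–347.

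[13] M. Mut and T. Terlaky: A tight iteration-complexity upper bound for the MTY predictor-corrector algorithm via redundant Klee–Minty cubes. *Optimization Online* (2014).

[14] Yu. Nesterov and A. Nemirovski: Primal central paths and Riemannian distances for convex sets. *Foundations of Computational Mathematics*, Vol. 8 (2008), pp. 533–560.

[15] É. Tardos: A strongly polynomial algorithm to solve combinatorial linear programs. *Operations Research*, Vol. 34 (1986), pp. 250–256.

[16] M. J. Todd and Y. Ye: A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. *Annals of Operations Research*, Vol. 62 (1996), pp. 233–252.

[17] S. A. Vavasis and Y. Ye: A primal-dual interior point method whose running time depends only on the constraint matrix. *Mathematical Programming*, Vol. 74 (1996), pp. 79–120.

[18] G. Zhao and J. Stoer: Estimating the complexity of a class of path-following methods for solving linear programs by curvature integrals. *Applied Mathematics and Optimization*, Vol. 27 (1993), pp. 85–103.
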